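# Tight Exponents for the Cost of Voluntary and Limited Communication in Weakly Acyclic Games with Five or More Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents with $K$ actions each plays a weakly acyclic game with unique best responses over unreliable links. Each agent best-responds with inertia to the last action it received from every other agent, starting from correct beliefs. A voluntary communication protocol decides who reports to whom, and when. For fixed $K\ge5$ and $N\to\infty$, we determine the exponent of the worst-case expected number of communication attempts that the best protocol needs to reach a pure Nash equilibrium. This number is $K^{N+o(N)}$ if the protocol may use the utility functions. It is $K^{2N+o(N)}$, about the square of the size of the game, if the protocol observes play but not utilities. It is $2^{K^{N+o(N)}}$ if, in addition, the protocol has at most $K^{(1-\alpha)N}$ bits of memory, clock included, for a fixed $\alpha>0$. The lower bounds hold even for centralized protocols over perfect links, and decentralized protocols over lossy links match them. The main tool is a game containing a combination lock of length $K^{N-o(N)}$ that no pattern of outdated beliefs can bypass.

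## I. Introduction

Agents that learn an equilibrium over a network pay for every transmission, and many transmissions tell the receiver nothing new. It is natural to let agents choose when to speak and whom to address, and to keep their messages short. Aydın and Eksin [1] develop this idea for best-response with inertia in weakly acyclic games. In their decentralized fictitious play with voluntary and limited communication (DFP-VL), an agent sends its most frequent action to receivers selected by threshold tests. In experiments on a target assignment game, this saves more than half of the communication attempts. Here, we ask how few attempts *any* such protocol can guarantee over the class of weakly acyclic games.

A voluntary protocol does more than discard redundant messages. By choosing who hears what, it schedules the dynamics. It can also assemble, in the beliefs of one agent, an action profile that was never played, by delivering each coordinate at a moment when it has the desired value. A long best-response path is therefore not by itself an obstacle, since the protocol may be able to skip along it.

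We study games with $K\ge5$ actions and unique best responses, and agents whose belief about another agent is the last action received from it. We construct games in which skipping is impossible, and obtain three lower bounds (Theorem 1). Every protocol needs $K^{N-o(N)}$ attempts, even if it is centralized and knows the game. A protocol that does not read the utilities needs $K^{2N-o(N)}$ attempts. If its memory is also exponentially smaller than the game, it needs $2^{K^{N-o(N)}}$ attempts. The last bound covers finite-precision DFP-VL with these beliefs, whatever its thresholds.

We then give decentralized protocols that match all three exponents over lossy links (Theorem 2). Thus voluntary communication can reduce the worst-case cost from doubly to singly exponential. Without access to utilities, this requires memory of about the size of the game, and the remaining cost is about the square of that size (Section V).

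### A. Related Literature

Inertial best-response converges almost surely in weakly acyclic games with strict equilibria, under full observation [2] and over networks [3], [1]. The proofs wait for chance to follow one best-response path, which gives a doubly exponential time bound. They do not say whether a better protocol could avoid this cost.

Finding a pure Nash equilibrium (NE) requires exponential communication when utilities are private [4], even in potential games [5]. Those bounds allow arbitrary messages. They cannot exceed the length of the best-response tables, and they vanish when the game is commonly known. Our model is narrower. In it, the first bound survives common knowledge of the game, and the other two far exceed the length of the tables.

Congestion games can have exponentially long shortest improvement paths [6]. Recently, Anagnostides et al. [7] used snake-in-the-box paths to show that fictitious play can take doubly exponential time in potential games. Both results concern fully observed play, whereas ours must hold for every pattern of deliveries. Outdated copies held on individual links are known to create new trajectories in Boolean networks [8], [9]. This is the effect that our construction has to defeat.

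Several ingredients are borrowed. Combination locks go back to Moore [10]. The cost of exploring a graph with resets, and greedy exploration, are standard [11], [12]. Our clock follows the handshake principle of network synchronizers [13]. We also use unordered codes as in delay-insensitive signaling [14], de Bruijn sequences [15], and the delay notation of [16]. The contribution is to realize a lock inside a weakly acyclic game, against all delivery patterns, with only an $o(N)$ loss in the exponent.

## II. Multi-Agent Systems with Voluntary and Limited Communication

### A. Notation

We write $\mathbb Z_r$ for the integers modulo $r$ and $\log$ for the natural logarithm. Inequalities between vectors are entrywise.

### B. Weakly Acyclic Games

Each of $N$ agents has the action set $\mathcal A=\{0,\dots,K-1\}$ and a utility function $u_i:\mathcal A^N\to\mathbb R$. We assume that every pure profile $a_{-i}$ has a unique best response $g_i(a_{-i})$, which implies Assumption 1 of [1]. A *best-response path* is a sequence of profiles in which one agent at a time switches to its best response. A game is *weakly acyclic* if such a path leads from every profile to a pure NE. We denote the class of these games by $\mathcal G(N,K)$.

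### C. Inertial Best-Response in Random Networks

At time $t$, agent $i$ has an action $a_i(t)$, a report $\kappa_i(t)$, and a belief $b^i_j(t)$ about each other agent $j$, all in $\mathcal A$. Initially $b^i_j(0)=\kappa_j(0)=a_j(0)$. The parameters are $\epsilon\in(0,1)$ and $p,\beta\in(0,1]$, and all random draws are independent.

**Algorithm 1** (step $t\ge1$).

1. Each agent *revises* with probability $1-\epsilon$, setting $a_i(t)=g_i(b^i(t-1))$. Otherwise $a_i(t)=a_i(t-1)$.
2. For each $i$, the protocol chooses $\kappa_i(t)\in\{\kappa_i(t-1),a_i(t)\}$ and a set of receivers.
3. Each attempt from $i$ to a receiver $j$ succeeds with probability $p$, and then $b^j_i(t)=\kappa_i(t)$. All other beliefs are unchanged.
4. Each successful attempt is acknowledged with probability $\beta$.

The *cost* $M$ is the number of attempts made up to the time from which $a(t)$ stays at a pure NE. If there is no such time, $M=\infty$.

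**Definition 1 (Protocols).** A *protocol* is any randomized rule for step 2. It may use the game and the entire history of all agents.

- It is *payoff-blind* if it depends on the game only through this history.
- A payoff-blind protocol has *$S$ bits of memory* if its rules do not depend on $t$ and it retains, besides the current actions, reports and beliefs, only a variable with at most $2^S$ values. Any clock counts toward $S$.
- A protocol is *decentralized* if agent $i$'s choices use only the time, $a(0)$, its own actions and inertia draws, what it has received, and possibly $u_i$.

**Remark 1.** In DFP-VL, agent $i$ reports the largest coordinate of an empirical frequency with fading memory. An update scales all coordinates equally and then increases that of $a_i(t)$. Hence the report obeys step 2, provided that $a_i(0)$ is initially a most frequent action and ties favor the previous report. Receivers are chosen from frequencies and second order beliefs, so the protocol is payoff-blind. Two rules for rebuilding a belief from a message are suggested in [1, Sec. IV-B]. Step 3 is the rule that puts all mass on the reported action. We do not treat mixed beliefs.

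## III. Lower Bounds for Weakly Acyclic Games

Most agents in our game are *cells*, arranged in $r$ groups of $m$. The beliefs of one agent, the *verifier*, about the cells form a word that encodes a position in a lock. A clock opens one group at a time for rewriting. In the other groups the protocol can only decrease entries of the word, and any decrease is detected.

We show that the game is weakly acyclic (Lemma 2), that the clock survives all delays (Lemma 3), and that the positions of the lock must be passed in order (Lemma 4).

### A. A Game with a Combination Lock

Let $K\ge5$, let $N$ be large, and set

$$m=\lceil\sqrt{N\log N}\rceil,\qquad r=\lfloor (N-6)/(m+31)\rfloor .$$

**Stages.** The clock counts *stages*, which are distinct from time steps. For $1\le v\le 3K$, stage $3K(q-1)+v$ is *position* $v$ of *turn* $q$. Turn $q$ belongs to group $q\bmod r$. Positions $1$, $3$ and $3K$ are its *flush*, *raise* and *check* stages. All schedules below have period $P=3Kr$.

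Cut the cycle $\mathbb Z_P$ into arcs, each with between $1$ and $K-4$ edges, so that positions $3$ and $K+1$ of every turn are cut points. Consecutive arcs share an endpoint. This can be done with at most $15r$ arcs, since

$$\left\lceil\frac{K-2}{K-4}\right\rceil+\left\lceil\frac{2K+2}{K-4}\right\rceil\le15 .$$

**Controllers.** Each of the following agents $i$ has a set $C_i(s)$ of scheduled actions at stage $s$.

- Each arc $J$ has two *clock agents* $X_J,Y_J$. Their scheduled action is $3,4,\dots$ at the successive stages of $J$, and $s\bmod3$ outside $J$.
- Each $d\in\{0,1,2\}$ has two *relays* $A_d,V_d$. Their set is $\{d,3\}$ if $s\equiv d\pmod 3$, and $\{s\bmod 3\}$ otherwise. The verifier is $V_0$.
- Each group $h\in\mathbb Z_r$ has a *driver* $E_h$. Its scheduled action $e_h(s)$ is $K-1,K-2,\dots,1$ at positions $3,\dots,K+1$ of the turns of group $h$, and $0$ at all other stages.

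Controllers and cells number at most $(m+31)r+6\le N$. The remaining agents are *spare*.

The $X_J$ and $A_d$ are *leaders*, and the $Y_J$ and $V_d$ are *followers*. The *inputs* of a leader are all followers and drivers. The inputs of a follower are all leaders. The inputs of $E_h$ are the $Y_J$ whose arcs lie within positions $3,\dots,K+1$ of the turn of group $h$. A controller's *view* is its vector of beliefs about its inputs.

For an input $j$ of $i$, let $D^i_j(s)=C_j(s)$, with one exception. If $i$ is a driver and $s$ is outside the arc of $j$, let $D^i_j(s)=\{0,1,2\}$. Define $D^i(s)=\prod_jD^i_j(s)$ and the *boxes*

$$B^i(s)=\prod_j\big(D^i_j(s)\cup D^i_j(s+1)\big)\setminus D^i(s+1).\tag{1}$$

A view in $B^i(s)$ reflects stage $s$ but does not yet fully reflect stage $s+1$. The next lemma is proved in Appendix A.

**Lemma 1.** *For each controller $i$, the boxes $B^i(s)$, $s\in\mathbb Z_P$, are pairwise disjoint.*

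**Words.** Let $\mathcal W\subseteq\mathcal A^m$ be a largest set of vectors with a common sum of entries. Then $|\mathcal W|\ge K^{m-1}/m$, the common sum is positive, and

$$x,y\in\mathcal W,\ x\le y\ \Longrightarrow\ x=y.\tag{2}$$

Put $Q=\lfloor|\mathcal W|/2\rfloor$ and $L=Q^{r-1}-2$. Since $Q\ge K^{m-2}/m$, we have

$$\log_K(L+2)\ge(r-1)(m-2-\log m)=N-O(m+r\log m).$$

Hence, for an absolute constant $c_0$,

$$L\ge K^{N-c_0\sqrt{N\log N}}.\tag{3}$$

Fix an injection $\omega:\mathbb Z_Q\times\{0,1\}\to\mathcal W$. Also fix a de Bruijn sequence $z_{1-r},\dots,z_L$ over $\mathbb Z_Q$, that is, a sequence in which every block of $r-1$ letters occurs exactly once [15].

A *key* is a vector $k\in\{0,1\}^L$, extended by $k_l=0$ for $l\le0$. A *word* assigns an action to every cell. For $0\le n\le L$, the word $W^k_n$ has $\omega(z_l,k_l)$ in group $l\bmod r$, for $l=n-r+1,\dots,n$. An *$n$-candidate* is a word of this form with arbitrary bits in place of the $k_l$. Distinct $n$ that are congruent modulo $r$ have no candidate in common. The words $W^k_{n-1}$ and $W^k_n$ agree outside group $n\bmod r$.

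**Best responses.** Let $w$ be the word formed by the verifier's beliefs about the cells. In the game $\Gamma_k$, an agent gets utility $1$ for the action prescribed below and $0$ for any other.

- **(R1)** A controller whose view is in no box plays $4$. A leader with view in $B^i(s)$ is *at stage* $s+1$. A follower or driver with view in $B^i(s)$ is at stage $s$, except as in (R2).
- **(R2)** Let the verifier's view be in $B^{V_0}(s)$. It is at stage $s-1$ if $s$ is a flush stage and $w$ has a nonzero entry in the group of that turn. It is also at stage $s-1$ if $s$ is a raise stage and $w$ has a zero entry in the group of that turn.
- **(R3)** Except as in (R4), a controller at stage $s$ plays in $C_i(s)$. A relay with two scheduled actions plays $3$ exactly when it believes that its predecessor plays $3$, in the cycle $A_0\to V_0\to A_1\to V_1\to A_2\to V_2\to A_0$.
- **(R4)** At a check stage of group $h$, the verifier *accepts level $n$* if $n\equiv h\pmod r$, $w=W^k_n$, and either $n=0$ or it believes that $A_0$ plays $3$. It plays $4$ if it accepts level $L$, plays $3$ if it accepts a lower level, and plays $0$ otherwise.
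- **(R5)** A cell of group $h$ copies $E_h$. A spare agent plays $0$.

No rule uses the agent's own action, and Lemma 1 makes the rules unambiguous. Only (R4) depends on the key. In the initial profile $a^0$, clock agents play their stage-$0$ actions and all other agents play $0$.

**Lemma 2 (weak acyclicity).** *The game $\Gamma_k$ belongs to $\mathcal G(N,K)$. It has exactly one pure NE, in which all leaders and followers play $4$.*

*Proof.* No box allows a relay to play $4$. So we obtain a NE $a^*$ by letting leaders and followers play $4$, and letting drivers, cells and spare agents best-respond in that order.

A *sweep* lets agents best-respond one at a time, in this order: spare agents, leaders, followers other than $V_0$, drivers, a chosen set of cells, and $V_0$. It is *full* if all cells are chosen. A profile is *$s$-regular* if each controller $i$ plays in $C_i(s)$.

Consider a full sweep from any profile. All leaders have the same view. If it is in no box, as happens when $V_0$ plays $4$, the sweep ends at $a^*$. Otherwise the leaders move to a common stage $s$. The followers then have views in $D^i(s)\subseteq B^i(s)$. A driver next has a view in $D^i(s)$. This lies in $B^i(s')$, where $s'+1$ is the first stage after $s$ at which $D^i$ changes, so it plays $e_h(s')=e_h(s)$. The cells copy these values, so (R2) does not apply. The sweep ends at an $s$-regular profile or with $V_0$ playing $4$.

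From an $(s-1)$-regular profile, the leaders move to stage $s$ and change their actions. Hence no regular profile is a NE, and $a^*$ is the only one. Moreover, any sweep from such a profile ends at an $s$-regular profile or with $V_0$ playing $4$, provided that at flush and raise stages it includes all cells of the current group.

Now start from a regular profile. In each turn, move only the cells of its group. A cell that should end with value $x$ moves at positions $1$, $3$ and $K+2-x$. This writes any desired vector into the group and leaves the other groups unchanged.

Write $W^k_0$ during $r$ turns, the last of which belongs to group $0$. The verifier accepts level $0$ and plays $3$. By (R3), each later sweep passes the action $3$ to the next pair of relays. Write $W^k_1,\dots,W^k_L$ in the next $L$ turns. Each is accepted, and the verifier plays $4$. As soon as it does, one full sweep reaches $a^*$. ∎

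### B. Executions with Outdated Beliefs

Fix any execution of Algorithm 1 in $\Gamma_k$ from $a^0$. Define the *intention* $o_i(t)=g_i(b^i(t))$, with $o_i(-1)=a_i(0)$. A belief copies a report, a report copies an action, and an action copies an earlier intention. Following the most recent copy at each link gives

$$b^i_j(t)=o_j(\tau^i_j(t)),\qquad -1\le\tau^i_j(t)<t,\tag{4}$$

where $\tau^i_j$ is nondecreasing. Let $T\le\infty$ be the first time at which $o_{V_0}=4$. The next lemma uses nothing about the protocol beyond (4), and is proved in Appendix B.

**Lemma 3 (synchronization).** *The controllers have nondecreasing integer labels $\ell_i(t)$ with the following properties for $0\le t\le T$.*

*(a) Each leader and follower $i$ is at stage $\ell_i(t)$ modulo $P$. If $t<T$, every controller has $o_i(t)\in C_i(\ell_i(t))$. The verifier's label is $0$ at time $0$ and grows by at most one per step.*

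*(b) Let $\ell_i(t)=s$. If $i$ is a follower and $j$ a leader, then $\ell_j(\tau^i_j(t))\in\{s,s+1\}$. If $i$ is a leader and $j$ a follower, then $\ell_j(\tau^i_j(t))\in\{s-1,s\}$.*

*(c) Let $t\le t'\le T$, $\ell_{V_0}(t)=3Kq$ and $\ell_{V_0}(t')=3Kq'$. Then $w(t')\le w(t)$ in every group to which none of the turns $q+1,\dots,q'$ belongs.*

Call the set of times $0\le t\le T$ with $\ell_{V_0}(t)=3Kq$ *check $q$*. For $n\ge1$, a time in check $q$ is a *trial of level $n$* if $n\equiv q\pmod r$, $w$ is an $n$-candidate, and the verifier believes that $A_0$ plays $3$. Level $n\geq 1$ can be accepted only at such a trial. Whether a time $t\le T$ is a trial depends only on the verifier's beliefs, and not on the key.

**Lemma 4 (no shortcuts).**

*(a) During one check, $w$ takes at most one value in $\mathcal W^r$. In particular, at most one level is accepted.*

*(b) If check $q$ contains a trial of level $n$, then level $n-1$ was accepted in check $q-1$.*

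*Proof.* Part (a) follows from (2) and Lemma 3(c) with $q'=q$.

For (b), the word is zero throughout check $0$ by Lemma 3(c), so $q\ge1$. Trace the believed action $3$ back along the relay cycle, using (4) and (R3). No relay has intention $3$ at time $-1$. Afterwards, $A_d$ and $V_d$ have it only at labels congruent to $d$ modulo $3$. By Lemma 3(b), the labels along the trace are therefore $3Kq$ for $A_0$, then $3Kq-1$ for $V_2$ and $A_2$, then $3Kq-2$ for $V_1$ and $A_1$, and so on.

The trace reaches a time in check $q-1$ at which $o_{V_0}=3$. At that time the verifier accepted a level $n'\equiv q-1\pmod r$. By Lemma 3(c) and (2), the present candidate equals $W^k_{n'}$ outside group $q\bmod r$. So the blocks of $r-1$ letters ending at indices $n-1$ and $n'$ coincide, and $n'=n-1$. ∎

### C. Lower Bounds on Communication Attempts

**Theorem 1.** *There are absolute constants $c,N_0$ with the following property. Let $K\ge5$, $N\ge N_0$ and $\Lambda=K^{N-c\sqrt{N\log N}}$. For all $\epsilon,p,\beta$, Algorithm 1 started at $a^0$ satisfies the following.*

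*(i) In every game $\Gamma_k$, every protocol has $M\ge\Lambda$ surely.*

*(ii) For every payoff-blind protocol, some $\Gamma_k$ has $\mathbb P(M\ge\Lambda^2)\ge1-e^{-\Lambda}$.*

*(iii) For every payoff-blind protocol with at most $\Lambda$ bits of memory, some $\Gamma_k$ has $\mathbb P(M\ge2^\Lambda)\ge1-2^{-\Lambda}$.*

*Proof.* By (3), we can choose $c$ and $N_0$ so that

$$L\ge16\Lambda+(N^2+N)\log_2K.\tag{5}$$

By Lemma 3(a), agent $A_0$ does not play $4$ up to time $T$. By Lemma 2, no NE is reached by then. So $M=\infty$ if $T=\infty$. Otherwise level $L$ is accepted at time $T$, in some check $q^*$. The verifier's stage changes only when it receives a report, and hence

$$M\ge q^*.\tag{6}$$

*(i)* By Lemma 4(b), levels $0,\dots,L$ are accepted in consecutive checks. Thus $q^*\ge L$.

*(ii)* Fix all random draws of the agents, the links and the protocol, so that the execution depends only on $k$. Let $\gamma_n$ be the bit carried by group $n\bmod r$ at the first trial of level $n$. Set $\gamma_n=0$ if there is no such trial.

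We claim that $\gamma_n$ depends only on $k_1,\dots,k_{n-1}$. Take two keys that share these bits. Their executions agree up to and including the first time $t_0$ at which the verifier's intentions differ. If there is no such time, or if it comes after $T$, the claim is clear. Otherwise one execution accepts a level at least $n$ at time $t_0$, since the words of lower levels are the same for both keys. By Lemma 4(b), its first trial of level $n$ occurs by time $t_0$. That trial is common to both executions, which proves the claim.

For a uniformly random key, the indicators $\xi_n$ of the events $\gamma_n\ne k_n$ are therefore independent fair bits.

Suppose $T<\infty$, and let $q_n$ be the first check that accepts level $n$. The first trial of level $n$ lies in a check $q$ with $q_{n-1}<q\le q_n$. If $\xi_n=1$, check $q$ accepts nothing, by Lemma 4(a). Each of the checks $q_n-n,\dots,q_n$ accepts a level, by Lemma 4(b). So $\xi_n=1$ implies $q_n-q_{n-1}>n$. With (6), this gives

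$$M\ge\sum_{n=1}^L n\,\xi_n,$$

which also holds when $T=\infty$.

By Hoeffding's inequality, at least a quarter of the $\lceil L/2\rceil$ largest indices have $\xi_n=1$, except with probability $e^{-L/16}$. In that event $M\ge L^2/16$. Averaging over the random draws, some fixed key has $\mathbb P(M<L^2/16)\le e^{-L/16}$. Now use (5).

*(iii)* The *configuration* consists of the memory, actions, reports and beliefs. For each key it is a time-homogeneous Markov chain on the same set of $Z\le2^\Lambda K^{N^2+N}$ states.

A *start* is the first time, within a check, at which level $0$ is accepted. It *succeeds* if the next $L$ checks accept levels $1,\dots,L$. The verifier's stage is a function of the configuration, so success is determined by the trajectory from the start onward. Let $\pi_k(\chi)$ be the probability of success from configuration $\chi$ in $\Gamma_k$. Set $\pi_k(\chi)=0$ if $\chi$ cannot occur at a start in $\Gamma_k$. We claim that

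$$\sum_k\pi_k(\chi)\le1\quad\text{for every }\chi.\tag{7}$$

For all keys under which $\chi$ can occur at a start, continue from $\chi$ with the same random draws. Each continuation extends an execution from $a^0$, so Lemma 4 applies to it. Suppose that two keys $k,k'$ both succeed, and let $n$ be the first index at which they differ.

Let $t_1$ be the earliest time at which either continuation accepts level $n$, say under $k$. Before $t_1$ both accept only lower levels, on which the games agree. Hence their configurations agree through time $t_1$. Under $k'$, the $n$th check after the start then contains both $W^k_n$ and $W^{k'}_n$. This contradicts Lemma 4(a). The success events are therefore disjoint, which proves (7).

Summing (7) over $\chi$ shows that some key has $\max_\chi\pi_k(\chi)\le Z2^{-L}$. Fix this key. If $M<2^\Lambda$, then by (6) and Lemma 4(b) one of the first $\lfloor2^\Lambda\rfloor$ starts succeeds. By the strong Markov property, a union bound and (5), this has probability at most $2^\Lambda Z2^{-L}\le2^{-\Lambda}$. ∎

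**Remark 2.** The proof bounds $q^*$. The same bounds therefore hold for the convergence time, and for the number of reports delivered to the verifier alone in a convergent run. Since protocols may be centralized, free coordination messages do not help, provided that beliefs change only through step 3.

## IV. Information Exchange Protocols that Attain the Bounds

### A. Taking Turns over Lossy Links

Set $\kappa_i(t)=a_i(t)$, which is the most frequent action when the fading constant of [1] exceeds $1/2$. The agents maintain a *public profile* $y$, initially $a(0)$. In round $\nu$, a speaker $i_\nu$ replaces its coordinate of $y$ by its best response. A common deterministic rule, applied to the record of rounds $1,\dots,\nu$, either names the next speaker $i_{\nu+1}\ne i_\nu$ or stops.

**Algorithm 2** (round $\nu$, for the speaker).

1. Begin on first receiving a report of round $\nu-1$, or at time $0$ if $\nu=1$. Wait for the next revision, record the resulting action, and compute $i_{\nu+1}$.
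2. Transmit only at times $t\equiv\nu\pmod3$.
3. Send to each agent other than $i_{\nu+1}$ until that agent acknowledges.
4. Then send to $i_{\nu+1}$, if there is one, until it acknowledges or a report of round $\nu+1$ arrives.

**Lemma 5.** *Each round performs the intended update of $y$, is recorded correctly by every agent, and uses at most $N/(p\beta)$ attempts in expectation. If the rule stops when $y$ is a pure NE, the actions converge to $y$ almost surely.*

*Proof.* We use induction on $\nu$. The next speaker is informed last, so round $\nu+1$ begins only after everyone has recorded round $\nu$. The new speaker's beliefs then equal $y$, and its next revision produces the required best response. Its beliefs, and hence its action, stay fixed until a report of the following round arrives, after which it no longer transmits. So all reports of a round carry the same action.

An agent whose latest recorded round is $\nu$ can receive reports only from rounds $\nu-1$, $\nu$ and $\nu+1$. The arrival time modulo $3$ tells these apart. Each attempt is delivered and acknowledged with probability $p\beta$, which gives the cost bound. After the last round all beliefs equal $y$, and each agent adopts $y_i$ at its next revision. ∎

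### B. Cost of the Protocols

**Theorem 2.** *Let $N,K\ge2$. There are decentralized protocols with the following guarantees for every game in $\mathcal G(N,K)$ and every initial profile.*

*(i) If each agent may use its own utility, $\mathbb E[M]\le N^2K^N/(p\beta)$.*

*(ii) A payoff-blind protocol with $O(N^2K^N)$ bits of memory has $\mathbb E[M]\le N^2K^{2N}/(p\beta)$.*

*(iii) A payoff-blind protocol with no memory has $\mathbb E[M]\le N^2K^N\delta^{-K^N}$, where $\delta=p^{N^2}\min\{\epsilon,1-\epsilon\}^N$.*

*Proof.* *(i)* A speaker can convey a symbol $x\in\mathcal A$ at no extra cost, by transmitting only when also $\lfloor t/3\rfloor\equiv x\pmod K$. The agents speak in cyclic order for $NK^{N-1}$ rounds and convey their tables $g_i$ in this way. They then follow a shortest best-response path from the current public profile to a NE. This takes fewer than $K^N$ rounds. Consecutive speakers differ, since an agent that has just spoken is already best-responding. There are at most $NK^N$ rounds in total, and Lemma 5 applies.

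*(ii)* A round with speaker $i$ reveals the entry $g_i(y_{-i})$, which everyone stores. Suppose that revealed moves lead from the current profile to a profile $y'$ with an unrevealed entry $g_i(y'_{-i})$. The agents then move toward a nearest such profile and let such an agent $i$ speak there. If there is none, they stop. Again, consecutive speakers differ. There are $NK^{N-1}$ entries, and each new one takes at most $K^N$ rounds.

On stopping, the set of profiles reachable by revealed moves is closed under all best-response moves. By weak acyclicity it contains a NE $y^*$, all of whose entries are revealed. A round that revealed one of these entries ended at $y^*$, and no round leaves $y^*$. So the current profile is $y^*$, and Lemma 5 applies. Each agent stores $O(NK^N)$ bits for the table and $O(N\log K)$ further bits, including the time and the round modulo $3$.

*(iii)* Let everyone transmit to everyone at every step. We use the standard argument of [2], [1]. In any step, with probability at least $\delta$, all attempts succeed and exactly a prescribed set of agents revises. One such step makes all beliefs correct. Fewer than $K^N$ further such steps follow a best-response path to a NE, which is then absorbing. The expected time is at most $K^N\delta^{-K^N}$, and each step has fewer than $N^2$ attempts. ∎

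## V. Comparison of the Protocol Classes

The *optimal cost* of a class of protocols is the infimum, over the class, of the largest $\mathbb E[M]$ over games in $\mathcal G(N,K)$ and initial profiles. Theorems 1 and 2 give the following.

**Corollary 1.** *Fix $K\ge5$, $\epsilon$, $p$, $\beta$ and $\alpha\in(0,1)$. As $N\to\infty$, the optimal costs for Algorithm 1 are as follows, for centralized and decentralized protocols alike.*

| Class of protocols | Optimal cost |
|---|---|
| May use utilities | $K^{N+o(N)}$ |
| Payoff-blind | $K^{2N+o(N)}$ |
| Payoff-blind, at most $K^{(1-\alpha)N}$ bits | $2^{K^{N+o(N)}}$ |

The second row is attained with $O(N^2K^N)$ bits. The transition from doubly to singly exponential cost therefore occurs at memory $K^{N+o(N)}$.

DFP-VL stores $O(N^2K)$ numbers. With the belief rule of Remark 1, and even $K^{N/2}$ bits of precision per number, it falls in the last class. Constant transmission already attains that row. So no choice of thresholds, fading or inertia improves the top exponent in the worst case. This is consistent with the savings observed in [1], which concern one family of games and a constant factor.

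## VI. Conclusion

We determined the worst-case exponents of the cost of voluntary communication in weakly acyclic games with unique best responses and at least five actions, when agents respond to the last action received. Choosing receivers cannot bring the cost below $K^{N-o(N)}$. Ignoring utilities squares this cost, and ignoring them with small memory exponentiates it. The lower bounds are asymptotic and use specially constructed games. The cases $K\le4$, mixed beliefs, and subclasses such as potential games are not settled here.

## Appendix

### A. Proof of Lemma 1

The schedules have two properties. First, $D^i_j(s)$ and $D^i_j(s+1)$ are equal or disjoint. Second,

$$D^i_j(s)\cap D^i_j(s+2)\subseteq D^i_j(s+1).$$

Indeed, any three consecutive sets $C_j$ of a clock agent or relay are pairwise disjoint. For a driver's schedule, and for a clock agent as read by a driver, only the resting set ($\{0\}$ or $\{0,1,2\}$) repeats within a period. It is left for at least two stages at a time.

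By the second property, a view in $B^i(s)\cap B^i(s+1)$ would lie in $D^i(s+1)$, which (1) excludes.

Now let $\{s,s+1\}$ and $\{s',s'+1\}$ be disjoint modulo $P$. Suppose that one of these pairs lies in the arc of an input of $i$. The two actions of that input on this pair occur at no other stage, so they separate the boxes. For leaders and followers, this covers all cases.

For a driver, $B^i(s)$ is empty unless $s$ is one of the positions $2,\dots,K+1$ of its turn. Positions $3,\dots,K$ are covered above, which leaves the pair of positions $2$ and $K+1$. After each of these, only one input set changes, so $B^i(s)=D^i(s)$. The input of the last arc is at most $2$ in the first box and at least $3$ in the second. ∎

### B. Proof of Lemma 3

**Cells.** Put $\tau^i_j(-1)=-1$. For a cell $j$ of group $h$, let $\sigma_j(t)=\tau^j_{E_h}(\tau^{V_0}_j(t))$. Cells copy their drivers, and both start at $0$. So (4) gives

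$$w_j(t)=o_{E_h}(\sigma_j(t)),\tag{8}$$

where $\sigma_j$ is nondecreasing and $\sigma_j(t)<t$.

**Labels.** A controller $i$ is *active* at stage $s\ge1$ if $C_i(s)\ne C_i(s-1)$. Leaders and followers are always active. A driver is active at positions $3,\dots,K+2$ of its turns, which are exactly the stages where $D^i$ changes.

We define times $\theta_i(s)\le\infty$ for active controllers. Say that $i$ has *heard stage $s$* at time $t$ if

$$\tau^i_j(t)\ge\theta_j(s)\quad\text{for every input }j\text{ with }D^i_j(s)\ne D^i_j(s-1).$$

- For a leader, $\theta_i(1)=0$, and $\theta_i(s+1)$ is the first time it has heard $s$.
- For a follower or driver, $\theta_i(s)$ is the first time it has heard $s$, with the following exception.
- For the verifier at a flush or raise stage $s$ of group $h$, we require in addition that $\sigma_j(t)\ge\theta_{E_h}(\bar s)$ for every cell $j$ of the group. Here $\bar s$ is the last stage in $[1,s]$ at which $E_h$ is active. If there is none, set $\bar s=0$ and omit the requirement.

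These times are well defined stage by stage, in the order leaders, other followers, drivers, verifier. Since $\tau^i_j(t)<t$, every leader $i$ and every non-leader $j$ active at $s$ satisfy

$$\theta_i(s)<\theta_j(s)<\theta_i(s+1),\tag{9}$$

where we read $\infty<\infty$ as true. In particular, every time of an earlier stage precedes every time of a later stage.

Let $\ell_i(t)$ be the largest $s$ with $\theta_i(s)\le t$, or $0$ if there is none. The lower bounds in (b) follow from the definition of hearing, and the upper bounds from (9). The last sentence of (a) also follows from (9). For a cell $j$ of group $h$, put $\mu_j(t)=\ell_{E_h}(\sigma_j(t))$. This is nondecreasing, and (9) gives

$$\mu_j(t)\le\ell_{V_0}(t)+1.\tag{10}$$

**Proof of (a).** We use induction on $t$. At time $-1$, every controller has $o_i\in C_i(0)$. Let $0\le t\le T$, and assume $o_j(t')\in C_j(\ell_j(t'))$ for all controllers $j$ and all $t'<t$.

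Fix a controller $i$, and let $s+1$ be the first stage it has not heard at time $t$. For each input $j$, put $\lambda_j=\ell_j(\tau^i_j(t))$. By (4) and the hypothesis, $b^i_j(t)\in D^i_j(\lambda_j)$. We observe three facts.

1. We have $\lambda_j\le s+1$. This follows from (9), because $t<\theta_i(s+2)$ if $i$ is a leader and $t<\theta_i(s+1)$ otherwise.
2. Since $i$ has heard stages $1,\dots,s$, the set $D^i_j$ changes at no stage in $(\lambda_j,s]$. Thus $\lambda_j\le s$ implies $b^i_j(t)\in D^i_j(s)$.
3. Since $i$ has not heard $s+1$, some input with $D^i_j(s)\cap D^i_j(s+1)=\emptyset$ has $\lambda_j\le s$.

Together, these put the view in $B^i(s)$. If $i$ is a leader, then $\ell_i(t)=s+1$. If it is a follower other than $V_0$, then $\ell_i(t)=s$. If it is a driver, then $\ell_i(t)$ is its last active stage up to $s$, or $0$, so $C_i(\ell_i(t))=C_i(s)$. In each case (R1) and (R3) give the claim.

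For the verifier, (9) gives $\ell_{V_0}(t)\in\{s-1,s\}$. The label is $s-1$ exactly when $s$ is a flush or raise stage of some group $h$, and some cell of that group has $\mu_j(t)<\bar s$. By (8), the hypothesis and (10), we have $w_j(t)=e_h(\mu_j(t))$ and $\mu_j(t)\le s+1$. We check that (R2) detects precisely this situation.

- *Flush stage of the group's first turn.* Here $\bar s=0$ and $e_h$ vanishes on $[0,s+1]$. Neither the additional requirement nor (R2) holds the verifier back.
- *Later flush stage.* The verifier has passed the group's previous raise stage, so $\mu_j(t)$ is at least that stage. From there to $s+1$, the schedule $e_h$ is nonzero before $\bar s$ and zero from $\bar s$ on. Thus $\mu_j(t)<\bar s$ exactly when $w_j(t)\ne0$.
- *Raise stage.* Here $\bar s=s$. The verifier has passed the flush stage $s-2$, so $\mu_j(t)\ge\overline{s-2}$. From there to $s+1$, the schedule is zero before $s$ and nonzero at $s$ and $s+1$. Thus $\mu_j(t)<\bar s$ exactly when $w_j(t)=0$.

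So the verifier is at stage $\ell_{V_0}(t)$. If $t<T$, its intention is not $4$ and therefore lies in $C_{V_0}(\ell_{V_0}(t))$. This completes the induction.

**Proof of (c).** Let $j$ be a cell of a group $h$ as in the statement. Let $s_0$ be the last raise stage of that group in $[1,3Kq]$, or $0$ if there is none. The verifier has passed $s_0$ by time $t$, so (10) gives

$$s_0\le\mu_j(t)\le\mu_j(t')\le3Kq'+1.$$

The next raise stage of group $h$ is at least $3Kq'+3$, and $e_h$ increases only at raise stages of group $h$. Therefore $w_j(t')=e_h(\mu_j(t'))\le e_h(\mu_j(t))=w_j(t)$. ∎

## References

[1] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079, 2021.

[2] H. P. Young, *Strategic Learning and Its Limits*. Oxford University Press, 2004.

[3] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," *IEEE Transactions on Automatic Control*, vol. 63, no. 12, 2018.

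[4] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior*, vol. 69, 2010.

[5] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," in *Proc. STOC*, 2019, arXiv:1804.02676.

[6] A. Fabrikant, C. Papadimitriou, and K. Talwar, "The complexity of pure Nash equilibria," in *Proc. STOC*, 2004.

[7] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

[8] A. Naldi, A. Richard, and E. Tonello, "Linear cuts in Boolean networks," *Natural Computing*, vol. 22, 2023.

[9] M. Gadouleau, L. Paulevé, and S. Riva, "Bringing memory to Boolean networks: a unifying framework," arXiv:2404.03553, 2024.

[10] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*. Princeton University Press, 1956.

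[11] S. Koenig and R. G. Simmons, "Complexity analysis of real-time reinforcement learning," in *Proc. AAAI*, 1993.

[12] S. Albers and M. R. Henzinger, "Exploring unknown environments," *SIAM Journal on Computing*, vol. 29, no. 4, 2000.

[13] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, vol. 32, no. 4, 1985.

[14] T. Verhoeff, "Delay-insensitive codes: an overview," *Distributed Computing*, vol. 3, 1988.

[15] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, 1951.

[16] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.
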